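# Loss Consistency Lets Gradient Descent Learn Reversible State Tracking from Single-Token Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmented loss invariant regularization (DAIR) asks a model to incur the same loss on an example and on its augmentation. It was designed for covariant augmentation, where the label changes, but its known theoretical advantage concerns label-preserving augmentation in linear regression. We show that in the covariant case DAIR can make an exponentially hard training problem polynomial.

We study reversible state tracking. Each of $T$ tokens applies an unknown permutation or rotation to a random initial state, and the label is the final state. We train an orthogonal recurrent network with position-dependent weights by perturbed minibatch gradient descent on the DAIR-SQ objective. Training uses a small output scale and strong noise in the initial hidden state, shared within each pair. The augmenter replaces one token and supplies the new label, with the edited position following a back-to-front schedule. For every $\lambda>0$, every initialization and every distribution of training sequences, polynomially many steps yield a network that is accurate on *every* sequence. For uniform tokens and an augmenter that redraws a suffix, no schedule is needed.

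In contrast, when gradients are known only to inverse-polynomial accuracy, augmented risk minimization and label-free feature consistency need exponentially many steps on the same pairs. This holds for every architecture, already for parities of uniform bits.

## 1 Introduction

A model that has learned the rule behind its data stays correct when the inputs shift. One obstacle to learning the rule is that gradient descent may be unable to find it. State tracking is a standard example: each token updates a state, and the model must report the result. Suitable recurrent networks can represent parities and compositions of permutations (Merrill et al., 2024; Grazzi et al., 2025). But with uniform inputs and only a final label, population gradients carry exponentially little information even about a parity (Kearns, 1998; Shalev-Shwartz et al., 2017).

**Data augmentation** adds transformed examples to the training set. Minimizing the average loss on the enlarged set is called DA-ERM. Its theory mostly concerns the statistical value of transformations that keep the label (Chen et al., 2020; Shao et al., 2022). If augmented and original examples have the same distribution, DA-ERM has the same population gradient as ordinary training and inherits the obstacle above.

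**Consistency regularization** also uses the knowledge of which two examples form a pair. For label-preserving augmentation, matching their features can reduce sample complexity (Yang et al., 2023). Huang et al. (2023) proposed DAIR, which matches their losses and therefore remains meaningful when the label changes. Their leading applications, dialog state tracking and visual question answering, are of this kind. Their separation from DA-ERM, however, is for label-preserving linear regression as $\lambda\to\infty$. They leave a theoretical explanation of the broader gains open.

**Richer training data** is known to help gradient descent on related problems. Existing proofs use intermediate labels (Wies et al., 2023; Kim & Suzuki, 2025), easier examples (Abbe et al., 2023; Wang et al., 2025), or networks built to emulate another algorithm (Abbe & Sandon, 2020). Purpose-built algorithms have long exploited queries and correlated examples (Angluin, 1987; Bshouty et al., 2005). The closest result is by Cornacchia et al. (2026). They learn $k$-juntas from random walks by layerwise training on a temporal-difference loss, at a cost exponential in $k$. The idea that local comparisons can remove a flat landscape also appears in quantum learning (Cerezo et al., 2021; Huang, Preskill & Soleimanifar, 2024).

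In this paper, we prove that the DAIR penalty suffices to learn parities of any size, and more generally all reversible tracking tasks, including non-commutative ones. The network is an orthogonal recurrent network trained with shared noise. It has one output, sees no intermediate states, and has all its weights trained together.

Section 2 identifies the mechanism: under shared noise, loss consistency compares the two labels after they have been propagated backward through the network. Section 3 proves accuracy on all sequences, from scheduled single-token edits or, for uniform tokens, from unscheduled suffix edits. Section 4 gives the lower bounds. Our proofs borrow a curvature identity from McRae & Boumal (2024) and adapt the saddle-escape method of Jin et al. (2017) and Criscitiello & Boumal (2019).

## 2 DAIR for Reversible State Tracking

Matrix norms and inner products are Frobenius unless marked otherwise.

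**Definition 1 (Reversible tracking task).** Let $\Sigma$ be an alphabet of size $q\ge2$. A task is a family of unknown orthogonal $r\times r$ matrices $A_t(a)$, for $1\le t\le T$ and $a\in\Sigma$. An input consists of a sequence $x$, drawn from a distribution $\mu$ on $\Sigma^T$, and an independent unit vector $s$ with $\mathbb E ss^\top=I/r$. The correct answer is $Y(x)s$, where
$$Y(x)=A_T(x_T)\cdots A_1(x_1).$$
The observed label is a unit vector $y$ with conditional mean $\rho Y(x)s$, where $0<\rho\le1$. Clean labels have $\rho=1$.

Every *permutation automaton* with $m$ states and a uniform initial state is such a task. Place the states at the vertices $v_1,\dots,v_m$ of a regular simplex in the unit sphere of $\mathbb R^{m-1}$, so that permutations act as orthogonal matrices. The label may be replaced by a uniform vertex with probability $1-\rho$. The case $m=2$ contains the parities $y=s\chi_S(x)$, where $\chi_S(x)=\prod_{t\in S}x_t$ and $x_t=\pm1$.

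The augmenter changes $x$ into $\tilde x$ without looking at $s$, keeps $s$, and supplies a label $\tilde y$ for $(s,\tilde x)$. The two labels are independent given the inputs.

**The network.** We use an orthogonal recurrence, in the spirit of Arjovsky et al. (2016). Fix a width $D\ge r+3$, and let $J$ be the first $r$ columns of the $D\times D$ identity. The parameters $\theta$ are orthogonal $D\times D$ matrices $B_0$ and $B_t(a)$. During training,
$$h_0=\alpha B_0Js+\xi,\qquad h_t=B_t(x_t)h_{t-1},\qquad o=\beta J^\top h_T .$$
Here $\alpha,\beta>0$ are small scales. The noise $\xi$ is uniform on the unit sphere, independent of the data, and **shared by the two members of a pair**. At test time it is switched off, so the output is a positive multiple of $\widehat Y(x)s$, where
$$\widehat Y(x)=J^\top B_T(x_T)\cdots B_1(x_1)B_0J .$$

The loss $\ell(o,y)$ is either the squared loss $\|o-y\|^2$ or, for automata, the cross-entropy with logits $\langle v_i,o\rangle$. We minimize the expectation of the objective of Huang et al. (2023):
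$$f=\tfrac12\ell(o,y)+\tfrac12\ell(\tilde o,\tilde y)+\lambda\Big(\sqrt{\ell(o,y)}-\sqrt{\ell(\tilde o,\tilde y)}\Big)^2. \tag{DAIR-SQ}$$

**The optimizer.** A direction $\Omega$ is a tuple of skew-symmetric matrices, one per weight matrix. We write $\theta e^\Omega$ for componentwise multiplication by their exponentials. For a function $F$, put $\partial_\Omega F(\theta)=\frac{d}{dh}F(\theta e^{h\Omega})|_{h=0}$, and define $\nabla F$ by $\langle\nabla F,\Omega\rangle=\partial_\Omega F$. A point is *$\delta$-stationary* if
$$\|\nabla F\|\le\delta\quad\text{and}\quad\partial_\Omega^2F\ge-\delta\|\Omega\|^2\ \text{ for all }\Omega .$$

> **Algorithm 1: One stage of perturbed gradient descent.** Repeat $n$ times:
>
> 1. Set $\theta\leftarrow\theta e^\Omega$, with $\Omega$ uniform on the sphere of radius $R$.
> 2. Repeat $K$ times: draw a fresh minibatch of pairs and set $\theta\leftarrow\theta\exp(-\eta\nabla\widehat{\mathbb E}f)$, where $\widehat{\mathbb E}$ is the minibatch average.

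### 2.1 What does loss consistency compare?

Call a $D\times r$ matrix with orthonormal columns a *frame*. Define
$$\mathcal A_{t,a}X=B_t(a)^\top XA_t(a),\qquad X_T=J,\qquad X_{t-1}(x)=\mathcal A_{t,x_t}X_t(x).$$
Each $\mathcal A_{t,a}$ is a linear isometry that preserves frames, and $X_t(x)$ depends only on $x_{t+1},\dots,x_T$. The vector $X_0(x)s$ is the correct answer propagated backward through the network. Moreover,
$$\widehat Y(x)-Y(x)=Y(x)X_0(x)^\top\big(B_0J-X_0(x)\big). \tag{1}$$
So the network is correct everywhere if $X_0(x)=B_0J$ for all $x$. Put
$$\mathcal E_0=\tfrac12\mathbb E\|X_0(x)-B_0J\|^2+\tfrac12\mathbb E\|X_0(\tilde x)-B_0J\|^2,$$
$$F=T\,\mathbb E\|X_0(x)-X_0(\tilde x)\|^2+\kappa\,\mathcal E_0. \tag{2}$$

For both losses, $\psi=\sqrt\ell$ satisfies $\psi(0,y)=\psi_0$ and $\nabla_o\psi(0,y)=-cy$. The squared loss has $\psi_0=c=1$. Cross-entropy has $\psi_0=\sqrt{\log m}$ and $c=1/(2\psi_0)$.

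**Proposition 2.** Let $0<\kappa\le1$ and set
$$\alpha=\frac{\kappa\lambda c\rho\beta}{\psi_0DT},\qquad\Lambda=\frac{\lambda c^2\rho^2\beta^2}{rDT}.$$
If $\alpha\le1$ and $\beta\le1/4$, then at every $\theta$,
$$\|\Lambda^{-1}\nabla\mathbb Ef-\nabla F\|\le\beta\cdot\mathrm{poly}(T,D,1/\rho,\lambda).$$

The two losses produce $\mathcal E_0$, and the penalty produces the first term of (2). That term says that two examples with different outcomes should trace back to the same past. Tokens before the edit cancel from it, because they apply the same isometry to both frames.

**Toy example: parity.** Take uniform bits. Let $B_t(1)=I$, and let every $B_t(-1)$ rotate the same plane containing $J$, by an angle $w_t$. Write $e_t=w_t-\pi\mathbf 1\{t\in S\}$. The DA-ERM term depends on these angles only through $\mathbb EX_0$, whose norm is $\prod_t|\cos(e_t/2)|$. This is typically exponentially small. If one uniformly chosen token is redrawn, the first term of (2) is $\sum_t(1-\cos e_t)$. Each angle now receives its own signal.

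## 3 Guarantees on Covariant Tasks

### 3.1 Are single-token edits enough?

A *single-token edit at $t$* replaces $x_t$ by a uniform token. We run Algorithm 1 in stages $k=T,T-1,\dots,0$. In stage $k$, the augmenter edits at most one position:

- each $t>k$ with probability $1/T$;
- position $k$, if $k\ge1$, with probability $\omega/T$, for a small $\omega>0$;
- no position otherwise.

Nothing else changes between stages. The order resembles a reverse curriculum (Florensa et al., 2017), but no example is made easier. When $\mu$ is uniform, both members of a pair are uniform in every stage, so the schedule is visible only in the pairing.

**Theorem 3 (Main result).** Fix either loss, any $\lambda>0$, and $\varepsilon,\zeta\in(0,1)$. There are hyperparameters, depending only on these choices and on $T,q,r,D,\rho$, with the following property. For every task in Definition 1, every $\mu$ and every initialization, scheduled single-token training returns, with probability at least $1-\zeta$, a network satisfying
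$$\max_{x\in\Sigma^T}\|\widehat Y(x)-Y(x)\|_{\rm op}\le\varepsilon .$$
The numbers of steps and pairs, the hyperparameters and their reciprocals are all polynomial in $T,q,D,1/\rho,\lambda,1/\lambda,1/\varepsilon$ and $\log(1/\zeta)$.

Distinct simplex vertices are more than $\sqrt2$ apart. For a permutation automaton, $\varepsilon=1/2$ therefore gives **zero classification error under every test distribution** on length-$T$ inputs.

The training distribution may contain arbitrary correlations between tokens, and may even consist of one sequence. Every sequence seen in training is within one edit of its support, while the guarantee covers all $q^T$ sequences.

The proof makes the frames $X_t(x)$ independent of $x$, working from the last position to the first. If the later positions nearly agree, any substantial disagreement at position $k$ creates negative curvature. Continued edits at later positions repair the damage done there while position $k$ is learned. This repair keeps errors from compounding over the stages. The details are in Appendices A.3–A.5.

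### 3.2 Can the schedule be dropped?

For $t\ge1$, let $\mathcal E_t=\mathbb E\|X_0(x)-X_0(\tilde x)\|^2$ when $\tilde x$ is a single-token edit at $t$. Editing all positions equally often can create traps.

**Proposition 4.** For $r=1$, $q=2$, uniform $\mu$ and $T\ge3$, there is a task for which $\sum_{t=1}^T\mathcal E_t$ has a local minimum of value $2$, although its minimum is $0$.

A stronger augmenter removes all such traps. A *suffix edit* chooses $t$ uniformly and redraws $x_t,\dots,x_T$ uniformly.

**Theorem 5.** Let $\mu$ be uniform and use suffix edits.

1. Take $\kappa=1$ and $0\le\delta\le(32q^4T^3r)^{-1}$. For every task, each $\delta$-stationary point of the leading-order objective $F$ in (2) satisfies
$$F\le208\,q^4T^4r\,\delta^2 .$$
In particular, every local minimum of $F$ is correct on all sequences.
2. The conclusion of Theorem 3 holds for a single stage of Algorithm 1 on the fixed DAIR-SQ objective.

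## 4 Lower Bounds for the Alternatives

We use the statistical query model of gradient access (Kearns, 1998; Blum et al., 1994). A *request* specifies an edit distribution and a vector-valued function $\phi$ of the labeled pair, possibly randomized, with $\|\phi\|\le1$. The answer is any vector within $\tau$ of $\mathbb E\phi$. Requests may be adaptive.

Theorems 3 and 5 hold in this model with inverse-polynomial $\tau$. Their per-pair gradients are polynomially bounded, and their proofs allow adversarial gradient errors.

For binary labels, every request has the form
$$\phi=\phi_0+y\phi_1+\tilde y\phi_2+y\tilde y\phi_3,$$
where the $\phi_i$ do not involve the labels. Call it *label-separable* if $\phi_3=0$. The gradient of DA-ERM is label-separable for every model and loss. It remains so after adding any regularizer that ignores the labels, such as KL feature consistency.

**Theorem 6.** Let $\Sigma=\{\pm1\}$, with uniform $\mu$ and clean labels. In each case below, for every learner making $n$ requests there are a task and valid answers for which its expected test error on uniform inputs is at least
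$$\tfrac12-2^{-T/2}-12\,n\,2^{-T}/\tau^2 .$$

1. The task is a parity and the requests are label-separable. Single-token and suffix edits are allowed, with any schedule.
2. The task is an eight-state permutation automaton whose label reveals only one bit of the final state. The edits are single-token edits, and the requests are unrestricted.

Part 1 shows where the exponential gap comes from. In DAIR-SQ, only the term $-2\lambda\sqrt{\ell(o,y)\ell(\tilde o,\tilde y)}$ couples the labels. Part 2 shows that the full-state labels in Theorem 3 cannot be replaced by arbitrary partial labels.

## 5 Conclusion

On reversible tracking tasks, adding loss consistency with any fixed $\lambda>0$ takes gradient training of a noisy orthogonal recurrent network from exponentially to polynomially many steps. Scheduled single-token edits suffice for accuracy on all sequences. The reason is that loss consistency under shared noise compares labels propagated backward, and these should agree even when the labels differ. It remains open whether unscheduled single-token edits succeed from random initialization, and whether the injected noise can be removed.

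## 6 Limitations & Broader Impact

Our task is an abstraction. Real dialog updates often overwrite a slot and are not reversible. The network has position-dependent weights, and we make no claim about longer sequences. The noise must dominate the input state during training, the output scale must be small, and the polynomials are large.

The augmenter must supply new labels. A hand-written decoder can also recover the task from such pairs, so our contribution concerns what a general-purpose objective achieves under gradient descent.

Theorem 6 does not cover methods that exploit minibatch fluctuations, such as that of Cornacchia et al. (2026). Conversely, our positive results do not cover their general juntas. This work is theoretical and does not certify any deployed system.

## References

- E. Abbe, E. Cornacchia, A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS, 2023.
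- E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- M. Arjovsky, A. Shah, Y. Bengio. Unitary evolution recurrent neural networks. ICML, 2016.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. *JCSS*, 2005.
- M. Cerezo, A. Sone, T. Volkoff, L. Cincio, P. Coles. Cost function dependent barren plateaus in shallow parametrized quantum circuits. *Nature Communications*, 2021.
- S. Chen, E. Dobriban, J. Lee. A group-theoretic framework for data augmentation. *JMLR*, 2020.
- E. Cornacchia, D. Mikulincer, E. Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237, 2026.
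- C. Criscitiello, N. Boumal. Efficiently escaping saddle points on manifolds. NeurIPS, 2019.
- C. Florensa, D. Held, M. Wulfmeier, M. Zhang, P. Abbeel. Reverse curriculum generation for reinforcement learning. CoRL, 2017.
- R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.
- H.-Y. Huang, J. Preskill, M. Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. FOCS, 2024.
- T. Huang, S. Halbe, C. Sankar, P. Amini, S. Kottur, A. Geramifard, M. Razaviyayn, A. Beirami. Robustness through data augmentation loss consistency. *TMLR*, 2023. arXiv:2110.11205.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- J. Kim, T. Suzuki. Transformers provably solve parity efficiently with chain of thought. ICLR, 2025.
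- A. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM Journal on Optimization*, 2024.
- W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. ICML, 2024.
- S. Shalev-Shwartz, O. Shamir, S. Shammah. Failures of gradient-based deep learning. ICML, 2017.
- H. Shao, O. Montasser, A. Blum. A theory of PAC learnability under transformation invariances. NeurIPS, 2022.
- Z. Wang et al. Learning compositional functions with transformers from easy-to-hard data. COLT, 2025.
- N. Wies, Y. Levine, A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. ICLR, 2023.
- S. Yang, Y. Dong, R. Ward, I. Dhillon, S. Sanghavi, Q. Lei. Sample efficiency of data augmentation consistency regularization. AISTATS, 2023.

# Appendix

We derive the leading-order objective (A.1), collect facts about frames (A.2), and analyze single-token edits (A.3) and the optimizer (A.4). The remaining subsections prove the results of Sections 3 and 4.

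## A Proofs

*Block $t$* means the matrices $B_t(\cdot)$, and block $0$ is $B_0$. Taking $j$ derivatives in unit directions of a product of at most $T+1$ weight matrices gives at most $(T+1)^j$ terms, each of operator norm at most one. This supplies the polynomial derivative bounds used below.

### A.1 Proof of the leading-order expansion (Proposition 2)

Here $O(\cdot)$ hides polynomials in $T,D,1/\rho,\lambda$, and $\partial$ is a derivative in a unit direction. Note that $\alpha=O(\beta)$ and $\|o\|\le1/2$. On this ball both losses are bounded below by an absolute positive constant, so $\psi$ and $\ell$ have bounded first and second derivatives. Write $\Phi(x)=B_T(x_T)\cdots B_1(x_1)$.

*The losses.* Given the data, $\Phi(x)\xi$ is uniform on the sphere. Hence, as functions of $\theta$,
$$\mathbb E\ell(o,y)=\mathbb E\ell\big(\beta J^\top\xi+\alpha\beta\widehat Y(x)s,\ y\big).$$
We have $\nabla_o\ell=-2\psi_0cy+O(\beta)$ and
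$$\mathbb E\langle y,\widehat Y(x)s\rangle=\frac\rho r\mathbb E\langle X_0(x),B_0J\rangle=\rho-\frac{\rho}{2r}\mathbb E\|X_0(x)-B_0J\|^2 .$$
The two losses therefore contribute $(\alpha\beta\psi_0c\rho/r)\,\partial\mathcal E_0+O(\alpha\beta^2)$ to $\partial\mathbb Ef$. After division by $\Lambda$, this is $\kappa\,\partial\mathcal E_0+O(\beta)$.

*The penalty.* Let $Z=\langle\Phi(x)^\top Jy,\xi\rangle$, and define $\tilde Z$ likewise. Then $\psi=\psi_0-c\beta Z+O(\beta^2)$ and $\partial\psi=-c\beta\,\partial Z+O(\beta^2)$. So
$$\partial(\psi-\tilde\psi)^2=c^2\beta^2\,\partial(Z-\tilde Z)^2+O(\beta^3).$$
Since $\mathbb E\xi\xi^\top=I/D$ and the labels are conditionally independent unit vectors,
$$\mathbb E(Z-\tilde Z)^2=\frac2D\Big(1-\frac{\rho^2}{r}\mathbb E\langle X_0(x),X_0(\tilde x)\rangle\Big)=\text{const}+\frac{\rho^2}{rD}\mathbb E\|X_0(x)-X_0(\tilde x)\|^2 .$$
Multiplying by $\lambda c^2\beta^2/\Lambda$ gives the first term of (2), with derivative error $O(\beta)$. ∎

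### A.2 Facts about frames

**Lemma 7.** Let $V,V'$ be frames, let $N\in\mathbb R^{D\times r}$, and put $S=\frac12(V^\top N+N^\top V)$.

(a) If $|\langle N,\Omega V\rangle|\le\delta\|\Omega\|$ for all skew $\Omega$, then $\|N-VS\|\le2\delta$.

(b) For each unit $e\in\mathbb R^r$ there are a unit vector $u$ and a skew $\Omega$ with $\|\Omega\|^2=2$, $\Omega V=ue^\top$ and $\langle N,\Omega^2V\rangle=-e^\top Se$.

(c) For symmetric $Q$,
$$\langle VQ,V-V'\rangle=\tfrac12\operatorname{tr}\big(Q(V-V')^\top(V-V')\big).$$
If $Q'$ is also symmetric and $Q+Q'\succeq2\gamma I$, then $\gamma\|V-V'\|\le\|VQ-V'Q'\|$.

(d) If $\|V-V'\|\le\sigma\le1/4$, then $V'=e^\Omega V$ for a skew $\Omega$ with $\|\Omega\|\le7\sigma$.

*Proof.* (a) Put $W=NV^\top-VN^\top$. Since $\langle N,\Omega V\rangle=\frac12\langle W,\Omega\rangle$, we have $\|W\|\le2\delta$. Also $N-VS=(I-\frac12VV^\top)WV$.

(b) Choose $u$ orthogonal to the columns of $V$, and set $\Omega=u(Ve)^\top-(Ve)u^\top$. Then $\Omega V=ue^\top$ and $\Omega^2V=-Vee^\top$.

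(c) Expanding both sides gives the identity. Add it to its counterpart for $V'Q'$ and apply Cauchy–Schwarz.

(d) Let $H=V'V^\top+(I-V'V'^\top)(I-VV^\top)$. Then $HV=V'$, $H^\top V'=V$ and $\|H-I\|\le2\sigma$. The polar factor $O=H(H^\top H)^{-1/2}$ thus satisfies $OV=V'$. It is the orthogonal matrix nearest to $H$, so $\|O-I\|\le4\sigma\le1$. Its principal logarithm is skew and has norm at most $\frac\pi2\|O-I\|\le7\sigma$. ∎

The next lemma uses the random directions of McRae & Boumal (2024).

**Lemma 8.** Let $\Gamma\in\mathbb R^{D\times r}$ have independent standard normal entries. For frames $V,W$, put $\Omega_V=\Gamma V^\top-V\Gamma^\top$, and define $\Omega_W$ likewise. Then
$$\mathbb E\big[\langle\Omega_V^2V,W\rangle+2\langle\Omega_VV,\Omega_WW\rangle+\langle V,\Omega_W^2W\rangle\big]\ge\|V-W\|^2 .$$

*Proof.* Let $z=\langle V,W\rangle\le r$. We have $\Omega_VV=\Gamma-V\Gamma^\top V$ and
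$$\Omega_V^2V=\Gamma V^\top\Gamma-\Gamma\Gamma^\top V-V\Gamma^\top\Gamma+V\Gamma^\top V\Gamma^\top V .$$
For matrices $N$ of compatible sizes, $\mathbb E\Gamma N\Gamma=N^\top$ and $\mathbb E\Gamma N\Gamma^\top=\operatorname{tr}(N)I$, and likewise with $\Gamma^\top$ in place of $\Gamma$. These give
$$\mathbb E\,\Omega_V^2V=-(D+r-2)V,\qquad\mathbb E\langle\Omega_VV,\Omega_WW\rangle=Dr-2r+z^2 .$$
The expectation in the lemma therefore equals $2(r-z)(D-2-z)$. Since $D\ge r+3$, this is at least $2(r-z)=\|V-W\|^2$. ∎

### A.3 The landscape of single-token edits

The shared prefix cancels, so for $t\ge1$,
$$\mathcal E_t=\mathbb E_{x\sim\mu,\ b\text{ uniform}}\|X_{t-1}(x)-\mathcal A_{t,b}X_t(x)\|^2 .$$
Hence $G_k=\sum_{t>k}\mathcal E_t$ depends only on the blocks after $k$.

**Lemma 9.** Put $\sigma=3T\sqrt{qG_k}$. There are frames $U_k,\dots,U_T=J$ with
$$\|\mathcal A_{t,b}U_t-U_{t-1}\|\le\sigma\qquad\text{for all }t>k,\ b\in\Sigma .$$
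Consequently $\|X_k(x)-U_k\|\le T\sigma$ for every $x\in\Sigma^T$.

*Proof.* Let $M_t=\mathbb E_\mu X_t$, $d_t=(\mathbb E_\mu\|X_t-M_t\|^2)^{1/2}$ and $e=\sqrt{qG_k}$. For every $t>k$ and every fixed $b$,
$$\mathbb E_\mu\|X_{t-1}-\mathcal A_{t,b}X_t\|^2\le e^2 .$$
Since $\mathcal A_{t,b}$ is a fixed linear isometry, this gives $\|M_{t-1}-\mathcal A_{t,b}M_t\|\le e$ and $d_{t-1}\le d_t+e$. As $d_T=0$, we get $d_t\le Te$ for all $t\ge k$.

Choose $U_t$ to be a value of $X_t$ within $d_t$ of $M_t$. Then $\|\mathcal A_{t,b}U_t-U_{t-1}\|\le(2T+1)e\le\sigma$. The last claim follows by summing these errors along $x$. ∎

Some sequence $x'$ has $\|X_0(x')-B_0J\|^2\le\mathcal E_0$. Lemma 9 with $k=0$ and identity (1) therefore give
$$\max_x\|\widehat Y(x)-Y(x)\|_{\rm op}\le6T^2\sqrt{qG_0}+\sqrt{\mathcal E_0}. \tag{3}$$

**Lemma 10.** There is $L=\mathrm{poly}(T,q,D)$ such that, for all $0\le k\le T$:

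(a) If $G_k\le1/L$, then $\sqrt{G_k}\le L\|\nabla G_k\|$.

(b) If $\theta$ is $\delta$-stationary for $\mathcal E_k$ as a function of block $k$ alone, then $\mathcal E_k\le L(\sqrt{G_k}+\delta)$.

*Proof.* Take $\sigma$ and the frames $U_t$ from Lemma 9.

(a) Assume $G_k>0$. For large $L$ we have $\sigma\le1/4$. Apply Lemma 7(d) to each pair $\mathcal A_{t,b}U_t$, $U_{t-1}$ with $t>k$. This gives a direction with
$$\|\Omega\|\le7\sigma\sqrt{Tq}=21T^{3/2}q\sqrt{G_k}$$
such that $\mathcal A_{t,b}U_t=U_{t-1}$ holds exactly at $\theta e^\Omega$. At that point $X_t\equiv U_t$ for all $t\ge k$.

Write $G_k=\|\Psi\|^2$, where $\Psi$ collects the differences $X_{t-1}-\mathcal A_{t,b}X_t$ as an element of an $L^2$ space. Since $\Psi(\theta e^\Omega)=0$, Taylor's theorem gives $\|\Psi+\partial_\Omega\Psi\|\le\mathrm{poly}(T,D)\|\Omega\|^2$ at $\theta$. Thus, for large $L$,
$$\partial_\Omega G_k=2\langle\Psi,\partial_\Omega\Psi\rangle\le-2G_k+\mathrm{poly}(T,q,D)\,G_k^{3/2}\le-G_k .$$
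So $\|\nabla G_k\|\ge G_k/\|\Omega\|$, which proves (a).

(b) First let $k\ge1$. Put $V_a=\mathcal A_{k,a}U_k$ and $\Omega_a=\Omega_{V_a}$, with one common $\Gamma$. Let $\Omega$ move each $B_k(a)$ in the direction $-\Omega_a$. Then $\mathbb E_\Gamma\|\Omega\|^2\le4qDr$.

Write $a=x_k$, $X=\mathcal A_{k,a}X_k$ and $X'=\mathcal A_{k,b}X_k$. Then $\mathcal E_k=2r-2\mathbb E\langle X,X'\rangle$, and
$$\partial_\Omega^2\mathcal E_k=-2\,\mathbb E\big[\langle\Omega_a^2X,X'\rangle+2\langle\Omega_aX,\Omega_bX'\rangle+\langle X,\Omega_b^2X'\rangle\big].$$
The frames $X,X'$ are within $T\sigma$ of $V_a,V_b$. Replacing them by $V_a,V_b$ changes the right side by at most $16\sqrt r\,T\sigma\|\Omega\|^2$. Average over $\Gamma$, and use stationarity and Lemma 8:
$$2\,\mathbb E\|V_a-V_b\|^2\le4qDr\,(\delta+16\sqrt r\,T\sigma).$$
Finally, $\mathcal E_k\le\mathbb E\|V_a-V_b\|^2+4\sqrt r\,T\sigma$.

Now let $k=0$. We may assume $\delta\le1/2$, since $\mathcal E_0\le4r$. Write $\mathcal E_0=2r-2\langle N,V\rangle$, where $V=B_0J$ and $N=\frac12\mathbb E[X_0(x)+X_0(\tilde x)]$. Moving $B_0$ realizes every curve $e^{h\Omega}V$, with the same norm of direction. Lemma 7(a,b) then gives a symmetric $S$ with
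$$\|N-VS\|\le\delta,\qquad S\succeq-\delta I. \tag{4}$$
We have $\|N-U_0\|\le T\sigma$ and $S+I\succeq I/2$, so Lemma 7(c) yields $\|V-U_0\|\le4(\delta+T\sigma)$. Hence $\sqrt{\mathcal E_0}\le4\delta+5T\sigma$. The bound $\mathcal E_0\le2\sqrt{r\mathcal E_0}$ finishes the proof. ∎

### A.4 Convergence with inexact gradients

Let $p$ be the dimension of the space of directions.

**Lemma 11.** Let $F\ge0$ be smooth. Suppose $F$ and its iterated derivatives in up to three unit directions are bounded by $L\ge1$. Let $0<\delta\le1$ and $0<2F_-\le F_+\le2L$, and suppose no $\delta$-stationary point has $F_-<F\le F_+$.

There are $K,n,1/R,1/\tau\le\mathrm{poly}(L,p,1/\delta,1/F_-,\log(1/\zeta))$ with the following property. Run Algorithm 1 from a point with $F\le F_+/2$, using steps $\theta\leftarrow\theta e^{-\hat g/L}$ where $\|\hat g-\nabla F\|\le\tau$. The errors may depend arbitrarily on the past. Then the final point has $F\le2F_-$ with probability at least $1-\zeta$.

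*Proof.* Set $K=2+\lceil(4L/\delta)\log(80L\sqrt p/\delta)\rceil$. For a number $\gamma\le\delta^2/(3200KL\sqrt p)$, fixed at the end, set
$$R=\frac{\gamma}{20L},\qquad\tau=\frac{\gamma^2}{L},\qquad\Delta=\frac{\gamma^2}{200L}.$$
Consider one round, starting at $\theta$. Let $\theta_0$ be the perturbed point, let $\theta_1,\dots,\theta_K$ be the iterates, and put $g_j=\nabla F(\theta_j)$.

*Step 1: change in one round.* Taylor's theorem gives
$$F(\theta_0)\le F(\theta)+\|g_0\|R+\tfrac12LR^2\le F(\theta)+\frac{\|g_0\|^2}{4L}+\tfrac32LR^2,$$
$$F(\theta_{j+1})\le F(\theta_j)-\frac{\|g_j\|^2}{2L}+\frac{\tau^2}{2L}.$$
Summing these inequalities,
$$F(\theta_K)\le F(\theta)+\Delta-\frac1{4L}\sum_{j<K}\|g_j\|^2. \tag{5}$$

*Step 2: escape.* Suppose $\theta$ is not $\delta$-stationary. We claim that, with probability at least $3/32$, some $j<K$ has $\|g_j\|>\gamma$. If $\|\nabla F(\theta)\|>2\gamma$, this holds surely for $j=0$. Otherwise the quadratic form $\Omega\mapsto\partial_\Omega^2F(\theta)$ has a unit eigenvector $e$ with eigenvalue $-\vartheta$, where $\delta<\vartheta\le L$.

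Suppose that $\|g_j\|\le\gamma$ for all $j<K$. The path of the round then has length at most $3K\gamma/L$. We have $\partial_\Omega\partial_e-\partial_e\partial_\Omega=\partial_{[\Omega,e]}$ and $\|[\Omega,e]\|\le2\|\Omega\|$. Together with the third-derivative bound, this shows that everywhere on the path, and for every $\Omega$,
$$|\partial_\Omega\partial_eF+\vartheta\langle\Omega,e\rangle|\le(2\gamma+3K\gamma)\|\Omega\|\le5K\gamma\|\Omega\|. \tag{6}$$

Put $z_j=\langle g_j,e\rangle$ and $z_*=\delta R/(4\sqrt p)$. Integrating (6) along the perturbation $\Omega$ and along each gradient step gives
$$\big|z_0-(\partial_eF(\theta)-\vartheta\langle\Omega,e\rangle)\big|\le5K\gamma R\le z_*,$$
$$|z_{j+1}-(1+\vartheta/L)z_j|\le\frac{11K\gamma^2}{L}\le\frac{\delta z_*}{2L}.$$

The variable $\langle\Omega,e\rangle$ is symmetric, with second moment $R^2/p$ and fourth moment at most $3R^4/p^2$. By the Paley–Zygmund inequality, its magnitude is at least $R/(2\sqrt p)$ with probability at least $3/16$. By symmetry,
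$$|\partial_eF(\theta)-\vartheta\langle\Omega,e\rangle|\ge2z_*$$
with probability at least $3/32$. On this event, induction gives $|z_j|\ge(1+\delta/(2L))^jz_*$. This exceeds $\gamma$ at $j=K-1$, a contradiction. The claim follows.

*Step 3: many rounds.* Let $Z_i$ be the value of $F$ after $i$ rounds, and put $W_i=\exp((Z_i-F_-)/(50\Delta))$. By (5), $Z_{i+1}\le Z_i+\Delta$ always. If $F_-<Z_i\le F_+$, then Step 2 gives $Z_{i+1}\le Z_i-49\Delta$ with conditional probability at least $3/32$. In that range,
$$\mathbb E[W_{i+1}\mid\text{past}]\le e^{1/50}\big(1-\tfrac3{32}(1-e^{-1})\big)W_i\le0.97\,W_i .$$
If $Z_i\le F_-$, then $W_{i+1}\le2$.

Let $i_*$ be the first index with $Z_i>F_+$. By induction,
$$\mathbb E[W_i\mathbf 1\{i_*\ge i\}]\le0.97^iW_0+70 .$$
Take $n=\lceil F_+/\Delta\rceil$, so that $0.97^nW_0\le1$. Since $Z_0\le F_+/2$ and $F_+\ge2F_-$, Markov's inequality bounds each $\Pr(i_*=i)$, and also $\Pr(i_*>n,\ Z_n>2F_-)$, by $71e^{-F_-/(50\Delta)}$. The failure probability is at most
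$$71(n+1)e^{-F_-/(50\Delta)} .$$
An inverse-polynomial choice of $\gamma$ makes this at most $\zeta$. ∎

**Application to DAIR-SQ.** Take $\eta=1/(L\Lambda)$, and choose $\beta$ small enough that Proposition 2 applies with error at most $\tau/2$. Each per-pair gradient $\Lambda^{-1}\nabla f$ is then polynomially bounded. By Hoeffding's inequality and a union bound, polynomial minibatches keep the sampling error below $\tau/2$ at every step, except with probability $\zeta$. On that event, Algorithm 1 coincides with a run covered by Lemma 11.

### A.5 Proof of the main result (Theorem 3)

Take $\kappa=\omega^2$. In stage $k$, the objective (2) is
$$F_k=G_k+\omega\mathcal E_k+\omega^2\mathcal E_0\quad(k\ge1),\qquad F_0=G_0+\omega^2\mathcal E_0,$$
where $\mathcal E_0$ uses the pair distribution of that stage. Enlarge $L$ from Lemma 10 so that it bounds every $\mathcal E_t$ and $F_k$ and their derivatives up to order three. Assume $\omega\le1/(64L^5)$.

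Put $w=\omega$ if $k\ge1$, and $w=\omega^2$ if $k=0$. In both cases, $F_k$ equals $G_k+w\mathcal E_k$ plus a nonnegative term whose value and derivatives are at most $Lw^2$.

*Stationary points have small value.* Let $\theta$ be $\omega^4$-stationary for $F_k$, with $F_k\le1/L$. Since $\omega^4\le w^2$, we have $\|\nabla G_k\|\le3Lw$. Lemma 10(a) gives $\sqrt{G_k}\le3L^2w$.

The function $G_k$ does not depend on block $k$. So $\theta$ is $2Lw$-stationary for $\mathcal E_k$ in that block, and Lemma 10(b) gives $\mathcal E_k\le5L^3w$. Therefore
$$F_k\le9L^4w^2+5L^3w^2+Lw^2\le15L^4w^2 .$$

Lemma 11 now applies with $\delta=\omega^4$, $F_-=15L^4w^2$ and $F_+=1/L$. A stage that starts with $F_k\le1/(2L)$ ends, with high probability, with
$$F_k\le30L^4w^2. \tag{7}$$
The parameters chosen for the smaller of the two values of $F_-$ work in every stage.

*Induction over the stages.* Since $G_T=0$, every initialization has $F_T\le2L\omega\le1/(2L)$. Suppose stage $k\ge1$ ends with (7). Then
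$$G_{k-1}=G_k+\mathcal E_k\le F_k/\omega\le30L^4\omega .$$
The next stage thus starts with $F_{k-1}\le32L^4\omega\le1/(2L)$, as required.

After stage $0$, we have $G_0\le30L^4\omega^4$ and $\mathcal E_0\le30L^4\omega^2$. By (3), an inverse-polynomial $\omega$ gives error at most $\varepsilon$ on every sequence. Allow failure probability $\zeta/(2T+2)$ for the optimization and for the sampling in each stage. ∎

### A.6 Proof of the spurious minimum (Proposition 4)

Let $\Sigma=\{\pm1\}$ and $A_t(a)=1$ for all $t,a$. Taking all weights equal to $I$ gives value $0$. Consider instead the point
$$B_T(\pm1)=\pm I,\qquad B_t(1)=I,\quad B_t(-1)=2JJ^\top-I\quad(1\le t<T).$$

At nearby parameters, write the two values of $X_{T-1}$ as $u\pm v$. They are unit vectors, so $u\perp v$ and $\|u\|^2+\|v\|^2=1$. Also $v$ is close to $J$. We have
$$\mathcal E_T=2-2\|u\|^2,\qquad\sum_{t=1}^{T-1}\mathcal E_t=u^\top Hu+v^\top Hv,$$
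where $H\succeq0$ depends continuously on blocks $1,\dots,T-1$.

At the displayed point, $H=2(T-1)(I-JJ^\top)$, $u=0$ and $v=J$, so the total is $2$. Nearby, $u\perp v$ and $T\ge3$ imply $u^\top Hu\ge3\|u\|^2$. The total is therefore at least $2$ throughout a neighborhood. ∎

### A.7 Proof of the guarantee for suffix edits (Theorem 5)

Let $M_t=\mathbb EX_t$. Independence of the tokens gives $M_{t-1}=\frac1q\sum_a\mathcal A_{t,a}M_t$, and
$$F=\sum_{t=0}^{T-1}\big(2r-2\|M_t\|^2\big)+2r-2\langle M_0,B_0J\rangle .$$
Take polar decompositions $M_t=U_tQ_t$, with $U_t$ a frame and $0\preceq Q_t\preceq I$. Put $\nu_t=\operatorname{tr}(I-Q_t)$ and $C=4q^2T\sqrt r$. The hypothesis reads $\delta\le1/(2C^2T)$.

At a $\delta$-stationary point, we prove by backward induction that
$$\nu_t\le2C^2(T-t)\delta^2\le\delta. \tag{8}$$
This holds for $t=T$. Assume it for some $t\ge1$.

For $j<t$ we have $M_j=\mathcal L_jM_{t-1}$. Here $\mathcal L_j$ is a linear contraction that does not depend on block $t$, and $\mathcal L_{t-1}$ is the identity. So $F$ depends on block $t$ through a concave quadratic function of $M_{t-1}$, with Hessian at most $-4I$. The gradient of this function is $-4N$, where
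$$N=\sum_{j<t}\mathcal L_j^*M_j+\tfrac12\mathcal L_0^*(B_0J),\qquad\|N\|\le2T\sqrt r .$$

Write $\mathcal A_{t,a}M_t=V_aP_a$, where $V_a=\mathcal A_{t,a}U_t$ and $P_a=A_t(a)^\top Q_tA_t(a)$. Move only $B_t(a)$, in the direction $-\Omega$. The first derivative of $F$ is $-\frac4q\langle NP_a,\Omega V_a\rangle$. The second derivative is at most
$$-\frac4q\langle NP_a,\Omega^2V_a\rangle-\frac4{q^2}\|\Omega V_aP_a\|^2 .$$
Lemma 7(a,b) gives symmetric matrices $S_a$ with
$$\|NP_a-V_aS_a\|\le\frac{q\delta}2,\qquad S_a\succeq\Big(\frac{(1-\nu_t)^2}{q}-\frac{q\delta}{2}\Big)I\succeq\frac1{2q}I .$$
Since $\|P_a-P_b\|_{\rm op}\le\nu_t\le\delta$, Lemma 7(c) yields
$$\|V_a-V_b\|\le2q\,(q\delta+2T\sqrt r\,\nu_t)\le2C\delta .$$

Fix a token $b$. The trace of $Q_{t-1}$ is the nuclear norm of $M_{t-1}$, so the identity in Lemma 7(c) gives
$$r-\nu_{t-1}\ge\langle V_b,M_{t-1}\rangle=\frac1q\sum_a\langle V_b,V_aP_a\rangle\ge r-\nu_t-\tfrac12\max_a\|V_a-V_b\|^2 .$$
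Thus $\nu_{t-1}\le\nu_t+2C^2\delta^2$, which proves (8).

For block $0$, (4) holds with $N=M_0=U_0Q_0$. Since $S+Q_0\succeq I/2$, Lemma 7(c) gives $\|B_0J-U_0\|\le4\delta$, and then $\mathcal E_0\le2\nu_0+16\delta^2$. Also $2r-2\|M_t\|^2\le4\nu_t$. Summing,
$$F\le(4T+2)\cdot2C^2T\delta^2+16\delta^2\le13C^2T^2\delta^2=208\,q^4T^4r\,\delta^2 .$$

By the law of total variance, $\mathcal E_t\le2r-2\|M_{t-1}\|^2$ for $t\ge1$. Hence $G_0+\mathcal E_0\le F$, and (3) bounds the worst-case error by $7T^2\sqrt{qF}$. Taking $\delta=0$ completes part 1.

For part 2, let $L$ bound $F$ and its first three derivatives. Apply Lemma 11 with $F_+=2L$ and $F_-=13C^2T^2\delta^2$, for an inverse-polynomial $\delta$ small enough that $7T^2\sqrt{2qF_-}\le\varepsilon$. Every initialization satisfies $F\le F_+/2$. ∎

### A.8 Proof of the lower bounds (Theorem 6)

We use the standard second-moment argument for statistical queries. Each $\phi_i$ is a signed average of values of $\phi$, so $\|\phi_i\|\le1$. Both $x$ and $\tilde x$ are uniform, and their joint law does not depend on the task.

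In part 1, choose $S$ uniformly among the subsets of $\{1,\dots,T\}$. In part 2, choose $S=(S_1,S_2)$ uniformly, and let the automaton send $(s_1,s_2,s_3)\in\{\pm1\}^3$ to
$$\Big(s_1\chi_{S_1}(x),\ s_2\chi_{S_2}(x),\ s_3\textstyle\prod_tx_t\Big).$$
The label is the first coordinate if the third is $+1$, and the second coordinate otherwise.

Let $z$ be one of $y$, $\tilde y$ and $y\tilde y\mathbf 1\{x\ne\tilde x\}$. With primes denoting an independent pair for the same task,
$$\mathbb E_S\|\mathbb E[z\phi_i]\|^2=\mathbb E\big[\langle\phi_i,\phi_i'\rangle\,\mathbb E_S[zz']\big]\le\Pr\big(\mathbb E_S[zz']\ne0\big). \tag{9}$$
In both parts, $\mathbb E_S[yy']=0$ unless $x=x'$. So (9) is at most $2^{-T}$ for $z=y$, and likewise for $z=\tilde y$.

In part 2, changing one token flips the third coordinate. One label of the pair then uses $S_1$ and the other uses $S_2$. For the third choice of $z$, it follows that $\mathbb E_S[zz']=0$ unless $\{x,\tilde x\}=\{x',\tilde x'\}$. So (9) is at most $2^{1-T}$. In part 1 this term is absent.

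The vector $\phi_*=\mathbb E[\phi_0+\phi_3\mathbf 1\{x=\tilde x\}]$ does not depend on $S$, and in both parts
$$\mathbb E_S\|\mathbb E\phi-\phi_*\|^2\le12\cdot2^{-T}.$$
Answer each request with $\phi_*$ when that is valid, and exactly otherwise.

Fix the learner's randomness and consider the run in which every answer is $\phi_*$. This run does not depend on $S$. By Markov's inequality and a union bound, it is the actual run except with probability $12n2^{-T}/\tau^2$. Its output classifier $H$ satisfies $\mathbb E_S|\mathbb E[Hy]|\le2^{-T/2}$, again by (9). The stated error bound therefore holds on average over $S$, and hence for some $S$. ∎
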